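# First-Order Conditions for $\ell_p$ Problems with Convex Constraints: Exact Multiplier Rules, Resonant Exponents and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimization problems involving an $\ell_p$ norm ($0<p<1$) over a set defined by convex analytic inequalities, without any constraint qualification. When this set is tangent to a coordinate subspace, a minimizer may violate the Karush–Kuhn–Tucker (KKT) conditions. We determine the condition that replaces them. It is a polyhedral multiplier rule, obtained by stopping a graded facial reduction at level $\lfloor 1/p\rfloor$. The rule is always necessary for optimality. It is equivalent to Fréchet stationarity for all objectives except at finitely many resonant exponents, which are reciprocals of even integers. This leads to a complexity dichotomy. For convex quadratic constraints, testing stationarity is strongly coNP-hard if $p\in\{1/2,1/4,1/8,\dots\}$ and takes polynomial time for every other $p$. We prove the corresponding dichotomy in every degree. We also give a reweighted $\ell_1$ method all of whose cluster points satisfy the rule, and show that the usual decreasing smoothing schedule does not have this property.

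## 1 Introduction

The $\ell_p$ norm with $0<p<1$ promotes sparsity because its slope at a zero component is infinite. It is therefore customary to write optimality conditions in the nonzero components only. This can fail under curved constraints, since a move in the nonzero components may force a much smaller move in the zero ones. Whether that smaller move matters depends on $p$, as two examples show.

*Example 1.* Wang, Gao, Wang and Liu [19, Figure 1] minimize $(x_1+1)^2+\|x\|_p^p$ over the disc $(x_1-1)^2+(x_2-1)^2\le1$ with $p=1/2$. They observe that the minimizer $(0,1)$ is not a KKT point. Along the boundary, with $x_2=1+t$, the objective changes by
$$pt+2^{-p}|t|^{2p}+O(t^2).$$
The second term is negligible if $p>1/2$ and dominant if $p<1/2$. Their exponent is the only one at which the two terms compete.

*Example 2.* Let $x=(z,1+u_1,1+u_2)$, with constraints $u_1^2\le u_2$ and $u_2^2\le z$. Let $g_1,g_2$ be the derivatives of the regularized objective in $u_1,u_2$ at $(0,1,1)$. The KKT conditions require $g_1=0$ and $g_2\ge0$. Fixing $z=0$ leaves a single feasible point and so requires nothing. For $p=1/3$, neither answer is right. A step $t$ in $u_1$ costs $|t|^{4/3}$ through $z$, while a step $t$ in $u_2$ costs $t^{2/3}$. The correct condition is $g_1=0$ alone.

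We ask what the correct first-order condition is for a general $p$, and whether it can be checked efficiently. We consider the problems
$$\min\ F(x):=f_0(x)+\lambda\|x\|_p^p\quad\text{s.t. } x\in\Gamma, \tag{$\mathscr P_1$}$$
$$\min\ f_0(x)\quad\text{s.t. } \|x\|_p^p\le\theta,\ \ x\in\Gamma, \tag{$\mathscr P_2$}$$
where $\lambda,\theta>0$, $f_0$ is continuously differentiable, and
$$\Gamma=\{x\in\mathbb R^n\mid f_j(x)\le0,\ j\in\mathcal I\}.$$
Throughout, $\mathcal I$ is finite and each $f_j$, $j\in\mathcal I$, is convex and real analytic on $\mathbb R^n$. An affine equation counts as two inequalities. This class includes convex quadratic, convex polynomial, logistic and log-sum-exp constraints. Slater's condition is not assumed.

### 1.1 Literature review

KKT conditions for non-Lipschitz programs were obtained by Chen, Guo, Lu and Ye [4], by Guo and Ye [8], and, for $(\mathscr P_1)$ and $(\mathscr P_2)$, in [19]. These results need qualification conditions, which exclude the examples above. Approximate stationarity [10, 19] can be used without such conditions, but a regularity assumption is again needed to pass to a multiplier rule. In the related theory of lower-order exact penalties, Yang and Z. Q. Meng [21] and K. W. Meng and Yang [12] studied which exponents yield the classical KKT conditions. Comparing a $p$th power with a Taylor remainder is an idea from that work. Our concern is the condition that holds when the classical one fails.

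Our construction adapts the directions of constancy of Ben-Israel, Ben-Tal and Zlobec [1] and the facial reduction of Borwein and Wolkowicz [3]. Such reductions govern Hölder error bounds for convex quadratic systems [20] and linear matrix inequalities [17]. For convex polynomial systems, see [2] and the recent tight worst-case exponent in [5]. We also use Schulz's description of convex functions of finite type [16], and we include a proof of the part we need.

Ge, Jiang and Ye [6] proved that global $\ell_p$ minimization over a polyhedron is strongly NP-hard for every $p\in(0,1)$. Tian and So [18] proved that testing stationarity is hard for piecewise linear functions. We know of no earlier result in which the complexity of testing stationarity depends on the arithmetic of $p$.

### 1.2 Contributions

We construct polyhedral cones $K_1\supset K_2\supset\cdots$ from the Taylor coefficients of the active constraints. The cone $K_{\lfloor1/p\rfloor}$ gives a necessary condition for $(\mathscr P_1)$ for every $p$, and we determine exactly when this condition characterizes stationarity (Theorem 2.6). Theorem 2.7 treats $(\mathscr P_2)$.

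For convex polynomial constraints of degree at most $D$, testing stationarity is strongly coNP-hard if $1/p$ is a product of even integers not exceeding $D$. For every other $p$ it takes polynomial time (Theorem 3.1). Thus the widely used exponent $1/2$ is exceptional, whereas $1/3$ and $2/3$ never are.

Finally, we characterize the multiplier rule through the reweighted $\ell_1$ subproblem (Theorem 4.1). This gives an algorithm whose cluster points satisfy the rule without any qualification (Theorem 5.2). The algorithm of [19] can converge to a nonstationary point from an open set of initial points (Proposition 6.1).

### 1.3 Notation and preliminary

The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is its closed unit ball. For a convex cone $K$, we write $K^*$ for its polar and $\operatorname{ri}K$ for its relative interior. The regular subdifferential $\widehat\partial$, the tangent cone $T_C$ and the indicator $\delta_C$ are as in [15]. Put
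$$\phi(x)=\|x\|_p^p,\qquad \Theta=\{x\mid\phi(x)\le\theta\},\qquad r=\lfloor1/p\rfloor .$$

Fix $\bar x\in\Gamma$. Let $\mathcal A$ index its active constraints, $\mathcal Z$ its zero components and $\mathcal N$ its nonzero components. For $j\in\mathcal A$, write
$$f_j(\bar x+e)=\langle a_j,e\rangle+h_j(e),\qquad a_j=\nabla f_j(\bar x).$$
Each $h_j$ is convex and nonnegative. Let $v_i=p\operatorname{sign}(\bar x_i)|\bar x_i|^{p-1}$ for $i\in\mathcal N$, let $v_{\mathcal Z}=0$, and set $g=\nabla f_0(\bar x)+\lambda v$. Then
$$\phi(\bar x+e)=\phi(\bar x)+\langle v,e\rangle+\|e_{\mathcal Z}\|_p^p+o(\|e\|). \tag{1.1}$$
Hence $\widehat\partial(\phi+\delta_\Gamma)(\bar x)=v+S$, where
$$S=\{\xi\mid\langle\xi,e\rangle\le\|e_{\mathcal Z}\|_p^p+o(\|e\|)\ \text{ as } e\to0 \text{ in }\Gamma-\bar x\}.$$

**Definition 1.1.** The point $\bar x$ is *stationary* for $(\mathscr P_1)$ if $F(x)\ge F(\bar x)-o(\|x-\bar x\|)$ on $\Gamma$, or equivalently $-g\in\lambda S$. A feasible $\bar x$ is *stationary* for $(\mathscr P_2)$ if $\langle\nabla f_0(\bar x),d\rangle\ge0$ for all $d\in T_{\Theta\cap\Gamma}(\bar x)$.

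Local minimizers are stationary. We use Hoffman's bound [9] in the following form: for finitely many polyhedral cones $P_i$, there is $C$ such that $\operatorname{dist}(e,\bigcap_iP_i)\le C\sum_i\operatorname{dist}(e,P_i)$ for all $e$. The letter $C$ denotes constants that may change from line to line.

## 2 First-order optimality conditions

### 2.1 Basic properties

For $j\in\mathcal A$ and an integer $m\ge1$, define
$$V_{j,m}=\{d\mid h_j(td)=O(|t|^{m+1})\text{ as }t\to0\},\qquad V_{j,\infty}=\{d\mid h_j(td)=0\text{ for all }t\}.$$
The next lemma is essentially due to Schulz [16].

**Lemma 2.1.**

(a) The sets $V_{j,m}$ form a decreasing sequence of subspaces, starting with $V_{j,1}=\mathbb R^n$. For odd $m\ge3$, $V_{j,m}=V_{j,m-1}$. Moreover, $V_{j,m}=V_{j,\infty}$ for large $m$, and for all $m\ge D$ if $f_j$ is a polynomial of degree at most $D$.

(b) For each finite $m$, $\operatorname{dist}(e,V_{j,m})\le Ch_j(e)^{1/m}$ for all $e$ near $0$.

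*Proof.* We omit the index $j$.

(a) The sets are subspaces because $0\le h(t(d+d'))\le\frac12h(2td)+\frac12h(2td')$. The nonnegative analytic function $t\mapsto h(td)$ either vanishes identically or has a zero of even order at $0$. In the polynomial case that order is at most $D$. Since a decreasing chain of subspaces stabilizes, the claims follow.

(b) A finite convex function that is constant on a line is constant on all parallel lines. So $h$ is invariant under translation by $V_\infty$, and we may assume $V_\infty=\{0\}$.

Let $W_m=V_{m-1}\cap V_m^\perp$ for $m\ge2$, and decompose $e$ as a finite sum $\sum_me_m$ with $e_m\in W_m$. Put
$$A_\tau e=\sum_m\tau^{1/m}e_m,\qquad\rho(e)=\sum_m\|e_m\|^m,$$
so that $\rho(A_\tau e)=\tau\rho(e)$. Expanding $e$ in orthonormal bases of the $W_m$ and using convexity gives $h\le C\rho$ near $0$.

Group the Taylor series as $h(A_\tau e)=\sum_\omega\tau^\omega H_\omega(e)$. Each $H_\omega$ is a polynomial, and the exponents $\omega$ form a discrete set. The bound $h\le C\rho$ forces $H_\omega=0$ for $\omega<1$. Thus $\tau^{-1}h(A_\tau e)$ converges to $H:=H_1$ uniformly on compact sets as $\tau\downarrow0$. In particular, $H$ is convex and nonnegative, and $H(A_\tau e)=\tau H(e)$.

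The zero set of $H$ is convex and contains $0$. It is a subspace, because a polynomial that vanishes on a segment vanishes on the whole line. It is also invariant under $A_{1/2}$, whose eigenspaces are the nonzero $W_m$. If it were nontrivial, it would contain some $0\ne d\in W_m$. Then $h(td)=o(t^m)$ and so $d\in V_m$, a contradiction.

Hence $H$ has a positive minimum on $\{\rho=1\}$, and uniform convergence gives $\rho\le Ch$ near $0$. Finally, $\operatorname{dist}(e,V_m)\le\sum_{i\le m}\|e_i\|\le C\rho(e)^{1/m}$ when $\rho(e)\le1$. ∎

We now construct the cones. Start with
$$K=\{d\mid\langle a_j,d\rangle\le0,\ j\in\mathcal A\}.$$
Repeatedly intersect $K$ with all $V_{j,\infty}$ such that $a_j\perp K$, until nothing changes. Each change lowers the dimension, so there are at most $n$ changes. Call the result $K_0$. It satisfies
$$a_j\perp K_0\ \Longrightarrow\ K_0\subset V_{j,\infty}. \tag{2.1}$$
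This preliminary step accounts for a possible failure of Slater's condition. Next, set $K_1=\{d\in K_0\mid d_{\mathcal Z}=0\}$ and, for $q\ge2$,
$$K_q=K_{q-1}\cap\bigcap\big\{V_{j,m}\ \big|\ j\in\mathcal A,\ s\ge1,\ m\ge2,\ sm\le q,\ a_j\perp K_s\big\}. \tag{2.2}$$
All these cones are polyhedral and independent of $p$ and $f_0$.

**Definition 2.2.** The exponent $p$ is *resonant* at $\bar x$ if $1/p$ is an integer and $K_{1/p}\ne K_{1/p-1}$.

For $D\ge2$, let $\mathbb E_D$ be the set of products of one or more even integers in $[2,D]$, with repetitions allowed. For instance, $\mathbb E_2=\mathbb E_4=\{2,4,8,\dots\}$.

**Lemma 2.3.** At most $|\mathcal N|$ exponents are resonant at $\bar x$, and each has $1/p$ even. If the constraints are polynomials of degree at most $D$, each has $1/p\in\mathbb E_D$.

*Proof.* We have $\dim K_1\le|\mathcal N|$, and each strict inclusion in (2.2) lowers the dimension. This gives the count.

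Suppose $q\ge2$ and $K_q\ne K_{q-1}$. Among the triples $(j,s,m)$ in (2.2) with $K_{q-1}\not\subset V_{j,m}$, choose one with $sm$ smallest. Then $sm=q$, since otherwise $V_{j,m}$ was already used for $K_{q-1}$.

Minimality, together with $V_{j,1}=\mathbb R^n$, gives $V_{j,m}\ne V_{j,m-1}$. So $m$ is even, and $m\le D$ in the polynomial case. Minimality also gives $s=1$ or $K_s\ne K_{s-1}$. Induction on $q$ finishes the proof. ∎

The next two lemmas explain the meaning of $K_q$. A feasible step of length $t$ in a direction outside $K_q$ moves the zero components by at least order $t^q$. In a direction of $\operatorname{ri}K_q$, order $t^{q+1}$ is enough.

**Lemma 2.4.** For every $q\ge1$ and every bounded subset of $\Gamma-\bar x$, there is $C$ such that all $e$ in this subset satisfy
$$\operatorname{dist}(e,K_q)\le C\|e_{\mathcal Z}\|^{1/q}.$$

*Proof.* We first show $\Gamma-\bar x\subset K_0$. The initial cone $K$ contains $\Gamma-\bar x$ because $h_j\ge0$. Suppose the current cone contains $e\in\Gamma-\bar x$ and $a_j\perp K$. Then $h_j(e)=0$. Hence $h_j$ vanishes on $[0,e]$, and analyticity gives $e\in V_{j,\infty}$. So the inclusion survives every step.

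Since $\Gamma$ is convex, we may multiply $e$ by a small fixed factor and assume that $e$ is near $0$. The case $q=1$ is Hoffman's bound. For $q\ge2$, take a triple $(j,s,m)$ from (2.2). Feasibility, $a_j\perp K_s$ and induction give
$$h_j(e)\le-\langle a_j,e\rangle\le\|a_j\|\operatorname{dist}(e,K_s)\le C\|e_{\mathcal Z}\|^{1/s}.$$
By Lemma 2.1(b),
$$\operatorname{dist}(e,V_{j,m})\le C\|e_{\mathcal Z}\|^{1/(sm)}\le C\|e_{\mathcal Z}\|^{1/q}.$$
The same final bound holds for $\operatorname{dist}(e,K_{q-1})$ by induction. Now apply Hoffman's bound to (2.2). ∎

**Lemma 2.5.** Let $q\ge1$ and $d\in\operatorname{ri}K_q$. For small $t>0$ there are points $e(t)\in\Gamma-\bar x$ with
$$e(t)=td+o(t),\qquad\|e(t)_{\mathcal Z}\|=O(t^{q+1}).$$

*Proof.* Put $d_q=d$ and choose $d_s\in\operatorname{ri}K_s$ for $0\le s<q$. For each $j\in\mathcal A$ we have $\langle a_j,d_s\rangle\le0$, with strict inequality unless $a_j\perp K_s$. With $\tau=t^{q+1}$, define
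$$e(t)=\sum_{s=0}^qc_s\,\tau^{1/(s+1)}d_s .$$
Here $c_q=1$, and the positive constants $c_{q-1},\dots,c_0$ will be chosen in that order. Only $d_0$ can have nonzero components in $\mathcal Z$, so both asymptotic statements hold.

Inactive constraints remain satisfied for small $t$. For $j\in\mathcal A$ there are three cases.

*Case 1: $a_j\perp K_0$.* Since $e(t)\in K_0$, (2.1) gives $f_j(\bar x+e(t))=0$.

*Case 2: $a_j\not\perp K_q$.* Then $f_j(\bar x+e(t))=t\langle a_j,d\rangle+o(t)<0$.

*Case 3: neither holds.* Let $\ell\in\{1,\dots,q\}$ be the first index with $a_j\perp K_\ell$. Then
$$\langle a_j,e(t)\rangle\le-c_{\ell-1}|\langle a_j,d_{\ell-1}\rangle|\,\tau^{1/\ell},\qquad\langle a_j,d_{\ell-1}\rangle\ne0. \tag{2.3}$$
By convexity,
$$h_j(e(t))\le\frac1{q+1}\sum_{s=0}^qh_j\big((q+1)c_s\tau^{1/(s+1)}d_s\big).$$
The terms with $s<\ell$ are $O(\tau^{2/\ell})$. For $s\ge\ell$, let $m=\lfloor s/\ell\rfloor$. Then $d_s\in V_{j,m}$: this is trivial for $m=1$ and follows from (2.2) for $m\ge2$. Since $(m+1)\ell\ge s+1$, the corresponding term is $O(\tau^{(m+1)/(s+1)})=O(\tau^{1/\ell})$. Therefore
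$$h_j(e(t))\le(M_j+o(1))\,\tau^{1/\ell},$$
where $M_j$ depends on $c_\ell,\dots,c_q$ but not on $c_0,\dots,c_{\ell-1}$.

Choose $c_{\ell-1}$ so that $c_{\ell-1}|\langle a_j,d_{\ell-1}\rangle|>M_j$ for every $j$ with this value of $\ell$. By (2.3), these constraints hold for small $t$. ∎

### 2.2 Optimality conditions for $(\mathscr P_1)$

We say that $\bar x$ satisfies the *$p$-KKT condition* if
$$-g\in K_r^*,\qquad r=\lfloor1/p\rfloor. \tag{2.4}$$
To write this with multipliers, let $m_j$ be the largest $m\le\infty$ for which $V_{j,m}$ is used in constructing $K_0,\dots,K_r$. Put $m_j=1$ if none is used. By Farkas' lemma, (2.4) holds if and only if there are $y_j\ge0$ and $\mu^j\in V_{j,m_j}^\perp$ such that
$$\nabla_if_0(\bar x)+\lambda p\operatorname{sign}(\bar x_i)|\bar x_i|^{p-1}+\sum_{j\in\mathcal A}\big(y_j\nabla_if_j(\bar x)+\mu^j_i\big)=0,\qquad i\in\mathcal N. \tag{2.5}$$
For a quadratic constraint, $\mu^j=0$ if $m_j=1$, and otherwise $\mu^j$ ranges over the image of $\nabla^2f_j$.

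**Theorem 2.6.** Let $p\in(0,1)$ and $\bar x\in\Gamma$.

(a) There is $c>0$ with $K_r^*\cap c\mathbb B\subset S\subset K_r^*$. In particular, every stationary point of $(\mathscr P_1)$, and so every local minimizer, satisfies the $p$-KKT condition.

(b) If $p$ is not resonant at $\bar x$, then
$$\widehat\partial(\phi+\delta_\Gamma)(\bar x)=v+K_r^*,$$
and the $p$-KKT condition is equivalent to stationarity. This applies at every feasible point whenever $1/p$ is not an even integer.

(c) If $p$ is resonant at $\bar x$, then $S$ is not a cone. No condition of the form "$-g$ belongs to a fixed cone" then characterizes stationarity at $\bar x$ for all $f_0$.

*Proof.* (a) Let $\xi\in S$ and $d\in\operatorname{ri}K_r$. Along the arc of Lemma 2.5,
$$t\langle\xi,d\rangle\le O(t^{(r+1)p})+o(t)=o(t).$$
So $\langle\xi,d\rangle\le0$. Since $\operatorname{ri}K_r$ is dense in $K_r$, we get $\xi\in K_r^*$.

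Conversely, let $s\ge1$ and $\xi\in K_s^*$. For $e$ in a bounded subset of $\Gamma-\bar x$, Lemma 2.4 gives
$$\langle\xi,e\rangle\le\|\xi\|\operatorname{dist}(e,K_s)\le C\|\xi\|\,\|e_{\mathcal Z}\|^{1/s}. \tag{2.6}$$
Take $s=r$. Since $1/r\ge p$ and $\|e_{\mathcal Z}\|^p\le\|e_{\mathcal Z}\|_p^p$, we obtain $\xi\in S$ whenever $C\|\xi\|\le1$.

(b) Nonresonance provides an integer $s$ with
$$1\le s<1/p,\qquad K_s=K_r. \tag{2.7}$$
Indeed, take $s=r-1$ if $1/p$ is an integer and $s=r$ otherwise. For any $\xi\in K_r^*$, the right side of (2.6) is then at most $\|e_{\mathcal Z}\|_p^p$ for small $e$. So $S=K_r^*$. The last assertion follows from Lemma 2.3.

(c) Here $rp=1$ and $K_r\ne K_{r-1}$. Choose $d\in(\operatorname{ri}K_{r-1})\setminus K_r$ and then $\xi\in K_r^*$ with $\langle\xi,d\rangle>0$. Lemma 2.5 with $q=r-1$ gives an arc in direction $d$ on which $\|e(t)_{\mathcal Z}\|_p^p=O(t)$. Hence large positive multiples of $\xi$ lie outside $S$. Small positive multiples lie in $S$ by (a). ∎

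Under the extended Mangasarian–Fromovitz condition of [19], no proper subspace $V_{j,m}$ is ever used. Then (2.5) reduces to the KKT system of that paper, and no exponent is resonant.

In Example 1, $K_1=\{0\}\times\mathbb R$ and $K_2=\{0\}$, so $1/2$ is the only resonant exponent. In Example 2,
$$K_1=\{z=0,\ u_2\ge0\},\qquad K_2=K_3=\{z=u_2=0\},\qquad K_4=\{0\},$$
and the resonant exponents are $1/2$ and $1/4$.

Convexity alone is not enough for these conclusions. The convex constraint $|u|^{1/p}\le z$ produces the competition of Example 1 at any prescribed $p$.

### 2.3 Optimality conditions for $(\mathscr P_2)$

The same cone describes the intersection of $\Gamma$ with the $\ell_p$ ball.

**Theorem 2.7.** Let $\bar x\in\Gamma$ satisfy $\phi(\bar x)=\theta$ and $-v\notin K_r^*$. If $\bar x$ is stationary for $(\mathscr P_2)$, then
$$-(\nabla f_0(\bar x)+y_0v)\in K_r^*\quad\text{for some }y_0\ge0.$$
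If $p$ is not resonant at $\bar x$, the converse also holds, and
$$T_{\Theta\cap\Gamma}(\bar x)=\{d\in K_r\mid\langle v,d\rangle\le0\}.$$

*Proof.* Denote the last set by $T$. Since $-v\notin K_r^*$, the vectors $d\in\operatorname{ri}K_r$ with $\langle v,d\rangle<0$ are dense in $T$. For such $d$, (1.1) and Lemma 2.5 give
$$\phi(\bar x+e(t))=\theta+t\langle v,d\rangle+o(t)<\theta.$$
Hence $T\subset T_{\Theta\cap\Gamma}(\bar x)$.

Now let $p$ be nonresonant and let $\bar x+e\in\Theta\cap\Gamma$ with $e\to0$. By (1.1), $\langle v,e\rangle\le o(\|e\|)$ and $\|e_{\mathcal Z}\|=O(\|e\|^{1/p})$. With $s$ as in (2.7), Lemma 2.4 gives
$$\operatorname{dist}(e,K_r)=O(\|e\|^{1/(ps)})=o(\|e\|).$$
So every tangent vector lies in $T$. Both multiplier statements follow from the polyhedral identity $T^*=K_r^*+\mathbb R_+v$. ∎

The excluded case $-v\in K_r^*$ is the Fritz John alternative, in which the objective has multiplier zero.

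## 3 Complexity of testing stationarity

Fix $p\in(0,1)$ and $D\ge2$. An instance of $\mathrm{STAT}(p,D)$ consists of rational polynomials $f_j$ of degree at most $D$, promised to be convex, a rational point $\bar x\in\Gamma$, a rational $\lambda>0$, and a rational vector $g$. The question is whether $\bar x$ is stationary for $(\mathscr P_1)$ when $\nabla f_0(\bar x)+\lambda v=g$.

Stationarity depends on $f_0$ only through $g$. Taking $g$ as the input separates the question from the arithmetic of the possibly irrational numbers $v_i$. In the hard instances below, $v$ is rational.

**Theorem 3.1.**

(a) If $1/p\notin\mathbb E_D$, then $\mathrm{STAT}(p,D)$ is solvable in polynomial time.

(b) If $1/p\in\mathbb E_D$, then $\mathrm{STAT}(p,D)$ is strongly coNP-hard. This holds even when $f_0$ is affine, $\lambda=1$, $\bar x\in\{0,1\}^n$, and Slater's condition is satisfied.

*Proof.* (a) By Lemma 2.3 and Theorem 2.6(b), it suffices to test (2.4).

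We first compute the subspaces. Let $h_j^{[m]}$ be the homogeneous part of $h_j$ of degree $m\ge2$. On $V_{j,m-1}$ it equals $\lim_{t\downarrow0}t^{-m}h_j(t\,\cdot)$. It is therefore convex there, and its zero set there is $V_{j,m}$. It follows that
$$V_{j,m}=\{d\in V_{j,m-1}\mid\langle\nabla h_j^{[m]}(e),d\rangle=0\ \text{ for all }e\in V_{j,m-1}\}.$$
The inclusion "$\subset$" holds because a convex function that vanishes on a line is constant on parallel lines. The reverse inclusion is Euler's identity at $e=d$.

Write $e$ in a basis of $V_{j,m-1}$ and compare coefficients. This gives $O(n^D)$ rational linear equations for $d$. Since $D$ is fixed and $V_{j,D}=V_{j,\infty}$, all the subspaces are obtained in polynomial time.

Every cone in the construction is given by the inequalities $\langle a_j,d\rangle\le0$, possibly the equations $d_{\mathcal Z}=0$, and some of the precomputed equations. So each test "$a_j\perp K$" is a linear program of polynomial size. There are $O(n+r)$ rounds of these tests. One more linear program decides (2.4).

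(b) Write $1/p=m_1\cdots m_J$ with each $m_i$ even and at most $D$. Take a 3-CNF formula with $N$ variables. Let $\mathcal B$ be the family consisting of its clauses and the $N$ pairs of complementary literals. Index $z\in\mathbb R^{2N}$ by the literals, and put
$$Q=\Big\{z\ge0\ \Big|\ \sum_{l\in B}z_l\ge1\text{ for all }B\in\mathcal B\Big\},\qquad\mu=\min_{z\in Q}\|z\|_p^p .$$
Each complementary pair contributes at least $1$ to $\|z\|_p^p$. If the formula is satisfiable, the indicator vector of the true literals shows that $\mu=N$.

Suppose the formula is unsatisfiable, and let $z\in Q$. In each pair, declare true a literal with the larger coordinate. Some clause then has only false literals, and one of them has coordinate at least $1/3$. Its complement has coordinate at least $1/2$. Since $p\le1/2$, this pair contributes at least $3^{-1/2}+2^{-1/2}>5/4$. Hence $\mu>\gamma:=N+1/4$.

Now use the variables $x=(z,1+u_1,\dots,1+u_J)$ and the convex constraints
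$$z\ge0,\qquad u_i^{m_i}\le u_{i+1}\quad(i<J),\qquad u_J^{m_J}\le\sum_{l\in B}z_l\quad(B\in\mathcal B).$$
They can all be satisfied strictly. Let $\bar x=(0,1,\dots,1)$, $\lambda=1$ and $f_0=-\gamma u_1-p\sum_iu_i$. Then
$$F(x)-F(\bar x)=-\gamma u_1+\|z\|_p^p+O(\|u\|^2).$$

Every feasible point has $u_J^{m_J}\ge|u_1|^{1/p}$, and therefore $\|z\|_p^p\ge\mu|u_1|$. So $\bar x$ is stationary if $\mu>\gamma$.

If $\mu=N$, let $z^*\in Q$ attain this value and take
$$u_1=t,\qquad u_{i+1}=u_i^{m_i},\qquad z=t^{1/p}z^*.$$
This feasible arc has $\|x-\bar x\|=t+o(t)$ and $F(x)-F(\bar x)=-t/4+O(t^2)$. So $\bar x$ is not stationary.

Thus $\bar x$ is stationary exactly when the formula is unsatisfiable. All numerators and denominators in the instance are $O(N)$. ∎

The reduction embeds a global $\ell_p$ problem, of the kind shown to be hard in [6], into a first-order expansion. Part (a) shows that no such embedding exists at the other exponents unless $\mathrm P=\mathrm{NP}$. For $p=1/2$, the hard point $\bar x$ has a single nonzero component.

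## 4 First-order sequential optimality condition

We next detect the $p$-KKT condition without computing the cones. Fix $\beta>0$. For $x\in\Gamma$ and $\epsilon>0$, consider the reweighted $\ell_1$ model
$$G(y;x,\epsilon)=\langle\nabla f_0(x),y-x\rangle+\frac\beta2\|y-x\|^2+\lambda\sum_{i=1}^np(|x_i|+\epsilon)^{p-1}(|y_i|-|x_i|).$$
Let $P_\epsilon(x)$ be its unique minimizer over $y\in\Gamma$, and let
$$\Delta(x,\epsilon)=-G(P_\epsilon(x);x,\epsilon)\ge0.$$
The function $\Delta(\cdot,\epsilon)$ is a supremum of continuous functions, so it is lower semicontinuous.

**Theorem 4.1.** If $\bar x$ satisfies the $p$-KKT condition, then $\Delta(\bar x,\epsilon)=O(\epsilon^p)$ as $\epsilon\downarrow0$. Otherwise, $\Delta(\bar x,\epsilon)/\epsilon^p\to\infty$.

Consequently, $\bar x$ satisfies the $p$-KKT condition if and only if there are $R>0$ and $x^\nu\to\bar x$ in $\Gamma$ such that
$$\limsup_{\nu\to\infty}\Delta(x^\nu,2^{-l})\le R\,2^{-lp}\qquad\text{for every }l=0,1,2,\dots \tag{4.1}$$

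*Proof.* Define $g^\epsilon$ like $g$, but with $(|\bar x_i|+\epsilon)^{p-1}$ in place of $|\bar x_i|^{p-1}$ for $i\in\mathcal N$. Then $g^\epsilon=g+O(\epsilon)$ and
$$G(\bar x+e;\bar x,\epsilon)\ge\langle g^\epsilon,e\rangle+\frac\beta2\|e\|^2+\lambda p\,\epsilon^{p-1}\|e_{\mathcal Z}\|_1, \tag{4.2}$$
with equality when $|e_i|<|\bar x_i|$ for all $i\in\mathcal N$.

Suppose $-g\in K_r^*$, and let $e=P_\epsilon(\bar x)-\bar x$. By (4.2), $\|e\|\le2\|g^\epsilon\|/\beta$, so $e$ stays bounded. Then (2.6) and $1/r\ge p$ give $-\langle g,e\rangle\le C\|e_{\mathcal Z}\|^p$. Therefore
$$\Delta(\bar x,\epsilon)\le\frac{\|g^\epsilon-g\|^2}{2\beta}+\max_{\sigma\ge0}\big(C\sigma^p-\lambda p\,\epsilon^{p-1}\sigma\big)=O(\epsilon^p).$$

Suppose instead that $-g\notin K_r^*$. Choose $d\in\operatorname{ri}K_r$ with $\langle g,d\rangle=-1$. Fix $M>0$ and evaluate the arc of Lemma 2.5 at $t=M\epsilon^p$. Since $p(r+1)>1$, equality in (4.2) gives
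$$G(\bar x+e(t);\bar x,\epsilon)=-t+o(t)+O(\epsilon^{p-1}t^{r+1})=-M\epsilon^p+o(\epsilon^p).$$
As $M$ is arbitrary, $\Delta(\bar x,\epsilon)/\epsilon^p\to\infty$.

At a $p$-KKT point, the constant sequence satisfies (4.1). Conversely, (4.1) and lower semicontinuity give $\Delta(\bar x,2^{-l})\le R2^{-lp}$ for all $l$, which excludes the second alternative. ∎

The order of the limits matters in (4.1): the iterates converge first, and the smoothing parameter tends to zero afterwards.

## 5 Convergence analysis using the sequential condition

Condition (4.1) suggests returning to each value of $\epsilon$ infinitely often. The method below does this, using the same convex subproblem as [19]. Testing several candidates, or one random candidate, is an established way to reach strong forms of stationarity [7, 14].

**Algorithm 1** (reweighted $\ell_1$ with recurring smoothing). Choose $x^0\in\Gamma$. For $k=0,1,\dots$:

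1. Choose a set $E_k$, using one of the following rules throughout.
   - *Deterministic:* $E_k=\{1,2^{-1},\dots,2^{-k}\}$.
   - *Randomized:* $E_k=\{2^{-l_k}\}$, where $l_k$ is drawn independently of the past, with fixed probabilities $\pi_l>0$ for $l=0,1,2,\dots$.
2. Compute $P_\epsilon(x^k)$ for each $\epsilon\in E_k$.
3. Let $x^{k+1}$ be a point with the smallest value of $F$ among these points and $x^k$.

The randomized rule solves one subproblem per iteration.

**Assumption 5.1.** The function $F$ is bounded below on $\Gamma$, and $\nabla f_0$ is Lipschitz continuous on $\Gamma$ with constant $L_f\le\beta$.

**Theorem 5.2.** Under Assumption 5.1, every cluster point of Algorithm 1 satisfies the $p$-KKT condition. For the randomized rule, this holds almost surely. In particular, if $1/p$ is not an even integer, all these cluster points are stationary for $(\mathscr P_1)$.

*Proof.* Concavity and subadditivity of the $p$th power give
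$$|y_i|^p\le(|y_i|+\epsilon)^p\le|x_i|^p+\epsilon^p+p(|x_i|+\epsilon)^{p-1}(|y_i|-|x_i|).$$
Combining this with the descent lemma for $f_0$, we obtain
$$F(P_\epsilon(x))\le F(x)-\Delta(x,\epsilon)+\lambda n\epsilon^p. \tag{5.1}$$

Fix $l$ and let
$$U_l=\{x\in\Gamma\mid\Delta(x,2^{-l})>(\lambda n+1)2^{-lp}\}.$$
By (5.1), an iteration with $x^k\in U_l$ and $2^{-l}\in E_k$ lowers $F$ by at least $2^{-lp}$. The values $F(x^k)$ are nonincreasing and bounded below, so there are only finitely many such iterations.

Under the deterministic rule, it follows that $x^k\in U_l$ only finitely often. Under the randomized rule, such an iteration has conditional probability $\pi_l\mathbf 1\{x^k\in U_l\}$ given the past. By Lévy's conditional Borel–Cantelli lemma, these probabilities have an almost surely finite sum. So the same conclusion holds almost surely, simultaneously for all $l$.

Every convergent subsequence therefore satisfies (4.1) with $R=\lambda n+1$. Theorems 4.1 and 2.6(b) complete the proof. ∎

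At a resonant exponent, the theorem guarantees the $p$-KKT condition only, and we make no claim of stationarity.

## 6 An example with decreasing smoothing

We finish by showing that Theorem 5.2 fails for the schedule of [19]. With a proximal linear model and equal smoothing components, that method reads
$$x^{k+1}=P_{\epsilon_k}(x^k),\qquad0<\epsilon_{k+1}<\alpha\epsilon_k, \tag{6.1}$$
where $\alpha\in(0,1)$. The failure resembles the "apocalypses" of low-rank optimization [11, 13], in which a descent direction at the limit is missed along the iterates.

Let $p=1/3$, $\lambda=1$ and $x=(z_1,z_2,1+u_1,1+u_2,1+u_3)$. Take
$$f_0=\tfrac12\|u\|^2-\tfrac13(u_1+u_2+u_3)-u_2,\qquad\Gamma=\{u_2^2+u_3^8\le z_1+u_1,\ \ u_1^2\le z_2\}.$$
Here $L_f=1$, $F$ is coercive, and Slater's condition holds. The point $\bar x=(0,0,1,1,1)$ is not stationary. Indeed, on the feasible arc $u=(t^2,t,0)$, $z=(0,t^4)$, we have $F=F(\bar x)-t+O(t^{4/3})$.

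**Proposition 6.1.** Let $\alpha\in(0,1)$, and let $\beta>2$ satisfy $(1-2/\beta)^{35}\ge\alpha$. There is a nonempty open set of pairs $(x^0,\epsilon_0)$ from which every sequence (6.1) converges to $\bar x$.

*Proof.* Write $\sigma=u_3$. Let $\Omega_\delta$ be the set of pairs $(x,\epsilon)$ with $x\in\Gamma$ and
$$0<\sigma<\delta,\qquad u_1,u_2\in(0,\sigma),\qquad\tfrac12\sigma^8<z_1<2\sigma^8,\qquad z_2,\epsilon\in(0,\sigma^{35}).$$
This set has nonempty interior, as one sees by taking $z_1$ near $\frac32\sigma^8$ and $u_1,u_2$ very small. We show that it is invariant for small $\delta$. All estimates below are uniform on $\Omega_\delta$, with $\beta$ fixed.

The weights $w_i=\frac13(z_i+\epsilon)^{-2/3}$ satisfy $w_1\asymp\sigma^{-16/3}$ and $1/w_2=O(\sigma^{70/3})$. Put
$$\kappa_i=(\beta-1)u_i+\tfrac13-\tfrac13(1+u_i+\epsilon)^{-2/3},$$
so that $(\beta-1)u_i\le\kappa_i\le(\beta-1)u_i+\frac29(u_i+\epsilon)$. For $y$ in the box $w+[-1,1]^2$, define $u^+$ and $z^+$ by
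$$(\beta+2y_2)u_1^+=y_1+\kappa_1,\qquad(\beta+2y_1)u_2^+=1+\kappa_2,\qquad\beta u_3^++8y_1(u_3^+)^7=\kappa_3,$$
$$z_1^+=(u_2^+)^2+(u_3^+)^8-u_1^+,\qquad z_2^+=(u_1^+)^2 .$$
For small $\delta$ we have $y>0$. The equations then have a unique solution, continuous in $y$, with $u^+>0$.

The third equation gives $u_3^+<\sigma$, and hence $y_1(u_3^+)^7=O(\sigma^{5/3})$. It follows that
$$\Big(1-\frac2\beta\Big)\sigma<u_3^+<\Big(1-\frac1{2\beta}\Big)\sigma. \tag{6.2}$$
The other equations give
$$u_1^+=O(\sigma^{18}),\quad u_2^+=O(\sigma^{16/3}),\quad z_1^+=(u_3^+)^8+O(\sigma^{32/3}),\quad0<z_2^+=O(\sigma^{36}). \tag{6.3}$$

For small $\delta$, the continuous map $y\mapsto w+\beta(z^+-z)$ thus sends the box into itself. By Brouwer's theorem it has a fixed point. At this fixed point, all components of $x^+=(z^+,\mathbf 1+u^+)$ are positive. The fixed point equation and the five equations above are then exactly the KKT conditions of the convex subproblem, with both constraints active and multipliers $y$. Hence $x^+=P_\epsilon(x)$.

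Finally, $\epsilon^+<\alpha\sigma^{35}<(u_3^+)^{35}$. Together with (6.2) and (6.3), this shows that $(x^+,\epsilon^+)\in\Omega_\delta$. By (6.2), $\sigma$ tends to zero geometrically, and so $x^k\to\bar x$. ∎

The exponent $1/3$ is never resonant. On the same problem, Algorithm 1 therefore has only stationary cluster points (almost surely, under the randomized rule) and cannot accumulate at $\bar x$.
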